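# Minimax Offline Reinforcement Learning under Adjoint Completeness: Exact Rates, a Phase Transition and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uehara et al. (2021) introduced *adjoint completeness* as an alternative to Bellman completeness in off-policy evaluation. It is known to give the rate $n^{-1/4}$, and $n^{-1/2}$ if a well-posedness assumption is added. We determine what the condition gives by itself. Let $\gamma$ be the discount factor and $C$ the one-step concentrability coefficient. For function classes of bounded size, the minimax rate for both the policy value and the $q$-function is $n^{-1/2}$ when $\gamma^2C<1$. When $\gamma^2C>1$ it is $n^{-1/(2+\theta)}$, where $\theta=\log(\gamma^2C)/\log(\gamma C)$. The exponent therefore always exceeds $1/3$, and for fixed $C>1$ it tends to $1/3$ as the horizon grows. Our bounds also match in the horizon, the size of the critics and the complexity of the classes. For classes with metric entropy $\tau^{-\beta}$, the exact exponent for the $q$-function is $1/(2+\max(\beta,\theta))$.

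## 1 Introduction

In off-policy evaluation (OPE) we observe $n$ independent transitions
$$(s,a)\sim\mu=P_S\times\pi^b,\qquad r\sim P_{R|S,A}(\cdot\mid s,a),\qquad s'\sim P_{S'|S,A}(\cdot\mid s,a)$$
from a Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. We want to estimate the $q$-function $q_\pi$ of an evaluation policy $\pi$, and its value $J=(1-\gamma)\mathbb E_{s\sim d_0}[q_\pi(s,\pi)]$ under a known initial distribution $d_0$.

Minimax estimators choose $q$ from a class $\mathbb Q$ so that no critic in a class $\mathbb W$ detects a Bellman residual. Let $\mathcal T$ be the transition operator of $\pi$, let $\mathcal T_\gamma=\gamma\mathcal T-I$, and let $\mathcal T'_\gamma$ be its adjoint in $L^2(\mu)$. Uehara et al. (2021) give two conditions under which the critics suffice:
$$\mathcal T_\gamma(\mathbb Q-q_\pi)\subset\mathbb W\quad\text{(completeness)},\qquad\qquad \mathbb Q-q_\pi\subset\mathcal T'_\gamma\mathbb W\quad\text{(adjoint completeness)}.$$
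The first is classical. They also give two analogous conditions for the occupancy ratio, which van der Laan and Kallus (2026) have since shown how to avoid. The statistical strength of adjoint completeness for $q$-functions does not seem to have been examined.

Under this condition, Uehara et al. (2021, Theorem 5.1 and Corollary 5.5) prove the rate $n^{-1/4}$ for parametric classes. Their Table 1 lists $n^{-1/2}$ for the estimator with a stabilizer. The supporting result, their Theorem D.1, additionally assumes that $\|w\|_2\le C_\iota\|\mathcal T'_\gamma w\|_2$ on $\mathbb W$. This leads to our question.

> *What is the best rate that adjoint completeness gives without an assumption of well-posedness?*

The answer is in general neither $n^{-1/4}$ nor $n^{-1/2}$. Table 1 summarizes it.

**Table 1.** Exponents $a$ in the error $n^{-a}$ when $\gamma^2C>1$, assuming $q_\pi\in\mathbb Q$ and concentrability. Here $\theta=\log(\gamma^2C)/\log(\gamma C)\in(0,1)$. The last three rows are minimax exponents, with the worst case taken over instances and classes.

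| Section | Condition | Classes | $q_\pi$ in $L^2$ | $J$ |
|---|---|---|---|---|
| earlier guarantee | adjoint | finite | $1/4$ | $1/4$ |
| 4, 5 | adjoint | finite | $1/(2+\theta)$ | $1/(2+\theta)$ |
| 4, 5 | adjoint | entropy $\tau^{-\beta}$ | $1/(2+\max(\beta,\theta))$ | $1/(2+\theta)$ if $\beta\le\theta$ |
| 6 | ordinary | finite | $(1-\theta)/(2-\theta)$ | $1/2$ (known) |

For example, take $\gamma=0.99$ and $C=2$. Adjoint completeness gives the exponent $0.335$ for both targets. Ordinary completeness gives $0.5$ for $J$ but only $0.014$ for $q_\pi$. Neither condition dominates the other.

The paper is organized as follows.

- (Section 2) An interpolation inequality limits how ill-posed a Bellman equation can be. It is the source of the exponent $\theta$.
- (Sections 3 and 4) Without a stabilizer, the minimax estimator can be as slow as $n^{-1/4}$. With one, it attains $n^{-1/(2+\theta)}$ without knowing $C$. A multiscale stabilizer handles nonparametric classes. A correction step removes the complexity of the classes from the leading term for $J$.
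- (Section 5) We prove matching lower bounds. The bound for $J$ needs only two candidate $q$-functions and one critic, and its occupancy ratio is bounded.
- (Section 6) We treat ordinary completeness, classes with an intercept, stationary data, and classes that do not change with $n$.

Section 7 discusses related work and Section 8 concludes. Proofs are in Appendix A.

### 1.1 Notation

**Functions.** $\mathbb E$ is expectation under the data distribution and $\mathbb E_n$ is the sample average. The corresponding norms are $\|\cdot\|_p$ and $\|\cdot\|_{p,n}$, and $\langle f,g\rangle=\mathbb E[fg]$. We put $f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}[f(s,a)]$ and
$$\mathcal Jf=\gamma f(s',\pi)-f(s,a),\qquad \Delta_q=r+\mathcal Jq .$$
$\mathcal N(\tau,\mathcal F)$ is the covering number of $\mathcal F$ in the supremum norm.

**Constants.** The symbols $c_0,c_1,\dots$ denote universal constants, and $\lesssim$ hides one. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on every stated parameter except $n$, but not otherwise on the instance.

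## 2 Problem Setup

Let $\mathcal Tf(s,a)=\mathbb E[f(s',\pi)\mid s,a]$, with adjoint $\mathcal T'$. The Bellman equation gives $\mathbb E[\Delta_q\mid s,a]=\mathcal T_\gamma(q-q_\pi)$. Let $w_\pi$ be the density of the normalized discounted occupancy of $\pi$ with respect to $\mu$.

Rewards are bounded in absolute value by $R_{\max}$, and members of $\mathbb Q$ by $C_{\mathbb Q}$. We write
$$V=R_{\max}+2C_{\mathbb Q},\qquad H=1/(1-\gamma).$$
Both of the following assumptions come from Uehara et al. (2021). They are in force unless stated otherwise.

**Assumption 1 (Concentrability).** We have $\pi/\pi^b\le C_\eta$, $P_{S'}/P_S\le C_m$ and $w_\pi\le C:=C_mC_\eta$.

**Assumption 2 (Realizability and adjoint completeness).** We have $q_\pi\in\mathbb Q$ and $\mathbb Q-q_\pi\subset\mathcal T'_\gamma\mathbb W$, and $|w|\le B$ for all $w\in\mathbb W$.

The original condition contains a scale factor $C_\xi$. We have absorbed it into $\mathbb W$, so $B=C_{\mathbb W}/C_\xi$ in the original notation.

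Assumption 1 and Jensen's inequality give $\|f(s',\pi)\|_2\le\sqrt C\|f\|_2$. Hence $\mathcal T$ and $\mathcal T'$ have norm at most $\sqrt C$ on $L^2(\mu)$. Define
$$\rho=\gamma^2C,\qquad\text{and for }\rho>1,\qquad \theta=\frac{\log\rho}{\log(\gamma C)},\qquad G=\frac{\rho}{\rho-1}.$$
For $\rho\le1$ we set $\theta=0$.

If $\rho<1$, then $\mathcal T'_\gamma$ has a bounded inverse (Uehara et al., 2021, Lemma 2.3). The next lemma describes what remains true beyond this threshold.

**Lemma 2.1.** *Let $u\in L^2(\mu)$ and $\varepsilon=\|\mathcal T'_\gamma u\|_2$. Then $\|u\|_1\le H\varepsilon$. For every $\tau>0$ and every integer $k\ge0$,*
$$\big\||u|\wedge\tau\big\|_2^2\le S_k^2\varepsilon^2+2\tau H\gamma^k\varepsilon,\qquad S_k=\sum_{t=0}^{k-1}\rho^{t/2}.\tag{1}$$
*If $\rho>1$, then*
$$\big\||u|\wedge\tau\big\|_2^2\le6G^2(\tau H)^\theta\varepsilon^{2-\theta}.\tag{2}$$

The lemma uses the fact that a Markov kernel does not create mass. A critic that exposes an error of size $\varepsilon$ has $L^1$-norm at most $H\varepsilon$. If the critic is bounded, its variance must therefore shrink with $\varepsilon$. A general linear inverse problem has no such property.

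## 3 Minimax Estimators for $q$-functions

Except in the nonparametric results, $\mathbb Q$ is finite and $\mathbb W=\{tw:|t|\le1,\ w\in\mathbb W_0\}$ for a finite set $\mathbb W_0$. Enlarging a finite critic class in this way preserves Assumption 2. The estimator of Uehara et al. (2021) is
$$\hat q\in\arg\min_{q\in\mathbb Q}\mathcal L_n(q),\qquad \mathcal L_n(q)=\max_{w\in\mathbb W}\big\{\mathbb E_n[w\Delta_q]-\lambda\|w\|_{2,n}^2\big\}.\tag{3}$$
The penalty is called a *stabilizer*. Without it, the rate $n^{-1/4}$ cannot be improved, even for a well-posed problem with a one-dimensional class.

**Example 1 (No stabilizer).** Take one action and two absorbing states, with $\mu=d_0$ uniform. The reward is a fair sign in the first state and zero in the second, so $q_\pi=0$ and $\mathcal T'_\gamma=-I/H$. With $\varepsilon=n^{-1/4}$, let
$$\mathbb Q=\{t(\varepsilon^2,\varepsilon):|t|\le1\},\qquad \mathbb W_0=\{(1,0),\,H(\varepsilon^2,\varepsilon)\}.$$
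For large $n$, both assumptions hold with $C=B=1$. Let $Z=\sqrt n\,\mathbb E_n[r]$, and let $\hat p_1,\hat p_2$ be the empirical state frequencies. For $\lambda=0$,
$$\sqrt n\,\mathcal L_n=\max\big\{|Z-t\hat p_1/H|,\ |H\varepsilon^2Z-t(\hat p_1\varepsilon^2+\hat p_2)|\big\}.$$
The event $\{2\le Z\le3,\ \hat p_2\le3/4\}$ has positive limiting probability. On it, for large $n$, the first term is at least one and the second is less than one. The unique minimizer is then $t=1$. Both $\hat q$ and its plug-in value have error of order $n^{-1/4}$. The same holds if $t$ is restricted to $\{0,\pm1\}$.

## 4 Finite Sample Analysis With Stabilizers under Adjoint Completeness

### 4.1 Rates for $q$-function Estimation

For $\delta\in(0,1/4)$, define
$$D=\log\frac{4|\mathbb Q||\mathbb W_0|}{\delta},\qquad \eta_n=\sqrt{\frac Dn},\qquad e_n(z)=\Big(\frac{G^2V^2(BH)^\theta z}{n}\Big)^{\frac1{2+\theta}}.$$

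**Theorem 4.1.** *Let $\lambda=V/B$. With probability at least $1-\delta$, the estimator (3) satisfies the following.*

1. *For every $C$,* $\ \|\hat q-q_\pi\|_2\lesssim(V^2BHD/n)^{1/3}+\sqrt{BV}\,\eta_n$.
2. *If $\rho>1$,* $\ \|\hat q-q_\pi\|_2\le a_n:=c_1\big(e_n(D)+\sqrt{BV}\,\eta_n\big)$.
3. *If $\rho<1$,* $\ \|\hat q-q_\pi\|_2\lesssim\big(V/(1-\sqrt\rho)+\sqrt{BV}\big)\eta_n$. *If $\rho=1$, the error is $O(n^{-1/2}\log n)$.*

The first bound does not involve $C$. Neither does the estimator, so it adapts to $\theta$.

**Example 2 (Parametric classes).** Theorem 4.1 holds for infinite classes with $|\mathbb Q||\mathbb W_0|$ replaced by $\mathcal N(V/n,\mathbb Q)\,\mathcal N(B/n,\mathbb W_0)$. For classes that are Lipschitz in $d$ bounded parameters, this gives $D=O(d\log n)$.

### 4.2 Nonparametric Models

Now let $\mathbb Q$ and $\mathbb W$ be any classes with
$$\log\mathcal N(\tau,\mathbb Q)+\log\mathcal N(\tau,\mathbb W)\le K\tau^{-\beta}\qquad(0<\tau\le1),\tag{4}$$
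where $\beta>0$. We use a stabilizer that exploits Lemma 2.1 at every truncation level.

Let $\tau_j=2^{-j}B$, and let $\ell$ be the first positive index with $\tau_\ell\le n^{-1/(2+\beta)}$. Let $\mathbb W^j\subset\mathbb W$ be a smallest $\tau_j$-net and $\mathbb Q^\ell\subset\mathbb Q$ a smallest $\tau_\ell$-net. With $D_j=\log(2^{j+2}|\mathbb W^j||\mathbb W^{j-1}|/\delta)$, define
$$\Lambda(w)=9V\sum_{j=1}^\ell\sqrt{\frac{2D_j}{n}}\,\big\||w|\wedge\tau_j\big\|_{2,n}+2\tau_\ell\|w\|_{1,n},$$
$$\tilde q\in\arg\min_{q\in\mathbb Q^\ell}\max_{w\in\mathbb W^\ell}\big\{\mathbb E_n[w\Delta_q]-\Lambda(w)\big\}.$$

**Theorem 4.2.** *Suppose (4) holds and $\beta\ne\theta$. With probability at least $1-\delta$,*
$$\|\tilde q-q_\pi\|_2=O\big(n^{-1/(2+\max(\beta,\theta))}\big).$$
*If $\beta=\theta$, the bound holds with an extra factor $(\log n)^{2/(2+\theta)}$.*

The ill-posedness acts as a floor on the entropy exponent. Since $\theta<1$, every pair of classes with $\beta\ge1$ admits the ordinary regression rate $n^{-1/(2+\beta)}$.

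### 4.3 Application to Policy Value Estimation

Let $\nu=d_0\times\pi$, and write $\nu(f)=\int f\,d\nu$. Put $h=d\nu/d\mu$ and $\kappa=\|h\|_2$. Since $h\le Hw_\pi$, we have $\kappa^2\le CH$. For any $q$,
$$|(1-\gamma)\nu(q)-J|\le(1-\gamma)\kappa\|q-q_\pi\|_2,$$
so all the preceding rates carry over to $J$.

When $\rho>1$, we can also remove $D$ from the leading term. Take three independent folds, each of size $n$, and mark their averages by superscripts.

1. On fold 1, compute $\hat q$ and the set $\mathcal F=\{0\}\cup\{\hat q-q:\ q\in\mathbb Q,\ \mathcal L_n(q)\le c_0VB\eta_n^2\}$.
2. Let $L=\log(2/\delta)$ and $\zeta_n=c_2B(\sqrt\rho\,a_n\eta_n+V\eta_n^2)$. Choose $(\hat\omega,\hat z)$, over $z\ge0$ and $\omega\in z\operatorname{conv}(\mathbb W)$, to minimize
$$\Psi(\omega,z)=\max_{f\in\mathcal F}\big|\nu(f)+\mathbb E^{(2)}_n[\omega\mathcal Jf]\big|+V\sqrt{2L\,\mathbb E_n^{(3)}[\omega^2]/n}+2z\zeta_n .$$
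3. Return $\hat J=(1-\gamma)\{\nu(\hat q)+\mathbb E_n^{(3)}[\hat\omega\Delta_{\hat q}]\}$.

**Theorem 4.3.** *Let $\rho>1$. For suitable $c_0,c_1,c_2$, with probability at least $1-4\delta$,*
$$|\hat J-J|\lesssim(1-\gamma)\,\kappa\,\big\{e_n(L)+\sqrt{\zeta_n}\big\}.$$

The remainder $\sqrt{\zeta_n}$ has order $(D/n)^{\frac14+\frac1{4+2\theta}}$. For fixed $D$ this is $o(n^{-1/(2+\theta)})$, because $\theta>0$. The theorem does not assume $w_\pi\in\mathbb W$.

## 5 Lower Bounds under Adjoint Completeness

Write $\mathfrak r(N)=\big((BH)^\theta/N\big)^{1/(2+\theta)}$.

**Theorem 5.1.** *Let $\rho>1$ and $B>0$. Each statement below holds for some pair of classes and some family of finite MDPs satisfying Assumptions 1 and 2 with $R_{\max}=C_{\mathbb Q}=1$. Every estimator incurs the stated error on some member of the family, even if it knows the classes, $\mu$, $d_0$ and both policies. The constant $c>0$ depends only on upper bounds for $C$ and $G$.*

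1. *Let $d\ge1$ be an integer, with $n/d$ sufficiently large in terms of $(\gamma,C,B)$. Then $|\mathbb Q|=2^d$, $|\mathbb W_0|=3^d$, and*
$$\mathbb P\big(\|\hat q-q_\pi\|_2\ge c\,\mathfrak r(n/d)\big)\ge1/7.$$
2. *Let $n$ be sufficiently large in terms of $(\gamma,C,B)$. Then $|\mathbb Q|=2$, $|\mathbb W_0|=1$, $\kappa^2\le C$, and*
$$\mathbb P\big(|\hat J-J|\ge c\,(1-\gamma)\,\mathfrak r(n)\big)\ge1/4.$$
3. *Let $\beta>0$. There are $K,c'>0$, independent of $n$, such that for large $n$ the classes satisfy (4) and*
$$\mathbb P\big(\|\hat q-q_\pi\|_2\ge c'n^{-1/(2+\max(\beta,\theta))}\big)\ge1/7.$$

Treat $C$, $G$, $V$, $\kappa$ and a small failure probability as constants. As $\varepsilon\to0$, Theorems 4.1, 4.3 and 5.1 identify the sample complexities for accuracy $\varepsilon$, up to constant factors, as
$$\frac{D}{\varepsilon^2}\Big(\frac{BH}{\varepsilon}\Big)^{\theta}\quad\text{for }q_\pi,\qquad\qquad \frac{1}{\varepsilon^2}\Big(\frac{BH}{\varepsilon}\Big)^{\theta}\quad\text{for the return }\frac{J}{1-\gamma}.$$
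In particular, the additional hypothesis in Theorem D.1 of Uehara et al. (2021) is automatic when $\gamma^2C<1$ and cannot be dropped when $\gamma^2C>1$. Without it, no estimator attains the corresponding $n^{-1/2}$ entry of their Table 1.

The construction is a deterministic ladder whose rungs become rarer by a factor $C$ at each step. A reward on the top rung is seldom observed, yet it affects the value of the bottom rung. Adjoint completeness limits the height of the ladder, and this limit produces $\theta$.

Part 2 needs a further step, because a bounded $w_\pi$ prevents the evaluation policy from climbing the ladder with appreciable probability. We make the ladder unreachable from $d_0$. We then arrange that its top rung is essentially the only place where the data distinguish the two candidate $q$-functions.

## 6 Extensions

### 6.1 Ordinary Completeness

Under ordinary completeness, $J$ can be estimated at rate $n^{-1/2}$ (Uehara et al., 2021, Section 6). The $q$-function is much harder to estimate.

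**Proposition 6.1.** *Let $\rho>1$, and replace the inclusion in Assumption 2 by $\mathcal T_\gamma(\mathbb Q-q_\pi)\subset\mathbb W$. For classes of bounded size, the minimax $L^2$-error is $\Theta(n^{-(1-\theta)/(2-\theta)})$. The estimator (3) with $\lambda=V/B$ attains it.*

The exponent equals $\log(1/\gamma)/\log C$, which tends to zero as the horizon grows.

### 6.2 Classes with an Intercept

The lower bounds use classes that do not contain a sizable constant shift of $q_\pi$, as can happen in selection among finitely many candidates. This feature is necessary.

**Proposition 6.2.** *Suppose some $q\in\mathbb Q$ satisfies $q-q_\pi\ge b>0$ everywhere. Then $\mathcal T_\gamma$ and $\mathcal T'_\gamma$ have inverses on $L^2(\mu)$ of norm at most $\sqrt{BH/b}$. In Theorem 4.1, the error is then $\lesssim(V\sqrt{BH/b}+\sqrt{BV})\eta_n$.*

For such classes, adjoint completeness forces the MDP itself to be well-posed. It then implies both the additional hypothesis of Theorem D.1 and the recovery assumption of Theorem 7.1 in Uehara et al. (2021).

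### 6.3 Stationary Data and Fixed Classes

The instances in Theorem 5.1 have one action and depend on $n$. Neither feature is responsible for the exponent.

**Proposition 6.3.** *Let $\rho>1$.*

1. *Theorem 5.1(2) also holds with two actions and data that are stationary under $\pi^b$. Here $C_m=1$ and $C_\eta=C$, and the bounds on $w_\pi$ and $\kappa^2$ become $2C^2$.*
2. *There is a single family of countable MDPs, with a single pair of classes of entropy $O(\log(2/\tau))$, that satisfies Assumptions 1 and 2 and has the following property. For all large $n$, every estimator of $J$ has error at least $c'n^{-1/(2+\theta)}/\log^3n$ with probability at least $1/4$ on some member.*

## 7 Discussion of Related Work

**Minimax estimators.** The estimator (3) and adjoint completeness are taken from Uehara et al. (2021). The case $\lambda=0$ is due to Uehara, Huang and Jiang (2020). Our Lemma A.1 is a finite-class version of the localization argument of Dikkala et al. (2020), which Uehara et al. (2021) also use. The new ingredient in Theorem 4.1 is Lemma 2.1, whose proof uses the splitting familiar from real interpolation (Bergh and Löfström, 1976). Chaining with truncation goes back at least to Ossiander (1987).

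**Source conditions.** Adjoint completeness is a source condition imposed on every candidate. Huang and Jiang (2022), building on Zhan et al. (2022), obtain the $L^2$-rate $n^{-1/4}$ when $\mathbb W$ contains a single dual solution. Related guarantees appear in Uehara et al. (2023) for optimal $q$-functions and in Bennett et al. (2023) for instrumental variables. The assumption of Huang and Jiang is weaker than Assumption 2, so their bound applies here. We improve on it only under Assumption 2.

**Well-posedness.** Chen and Qi (2022) prove well-posedness and regression rates under boundedness conditions on the densities. Perdomo et al. (2022) characterize linear estimators through stability and invertibility conditions. Our results concern the regime where no uniform bound on the inverse is available.

**Occupancy ratios.** Van der Laan and Kallus (2026) use contraction of the adjoint Bellman operator in relative entropy to estimate $w_\pi$ without completeness. They model $w_\pi$, whereas we do not. Their term "adjoint Bellman completeness" means closure of a ratio class, which is a different condition from Assumption 2.

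**Balancing weights.** The correction in Section 4.3 follows augmented minimax linear estimation (Hirshberg and Wager, 2021). Li and Jiang (2026) use moment matching to obtain dimension-free, data-dependent OPE bounds under realizability. Theorem 4.3 gives an a priori rate of optimal order, in a setting where the norm of the weights may grow with $n$.

**Lower bounds.** Geometric amplification of errors appears in Wang, Foster and Kakade (2021). The hidden labels and unreachable states in Theorem 5.1(2) adapt the construction of Foster et al. (2022); see also Jia et al. (2024). Those works show that realizability and concentrability do not suffice for sample-efficient learning. Our construction must additionally admit one bounded critic that solves the adjoint equation for every labeling.

## 8 Summary and Future Work

Adjoint completeness has its own minimax exponent. It equals $1/2$ up to the threshold $\gamma^2C=1$ and then decreases continuously toward $1/3$. The stabilized minimax estimator attains it, and the unstabilized one does not.

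Three questions remain open. When $\beta>\theta$, we only locate the exponent for $J$ between $1/(2+\beta)$ and $1/(2+\theta)$. We do not know whether the remainder in Theorem 4.3 is optimal. Finally, our lower bound for $J$ uses independent transitions, and whole trajectories could change the exponent.

## Appendix A: Proofs

### A.1 Proof for Section 2

**Proof of Lemma 2.1.** Since $\mathcal T$ does not increase the supremum norm,
$$\|\mathcal T'g\|_1=\langle g,\mathcal T\operatorname{sign}(\mathcal T'g)\rangle\le\|g\|_1 .$$
Let $f=u-\gamma\mathcal T'u$. Then $\|u\|_1\le\|f\|_1+\gamma\|u\|_1$, so $\|u\|_1\le H\varepsilon$. We may therefore assume $\varepsilon>0$.

By telescoping, $u=u_1+u_2$, where $u_1=\sum_{t<k}(\gamma\mathcal T')^tf$ and $u_2=(\gamma\mathcal T')^ku$. These satisfy $\|u_1\|_2\le S_k\varepsilon$ and $\|u_2\|_1\le\gamma^kH\varepsilon$. For $\bar u=\operatorname{sign}(u)(|u|\wedge\tau)$,
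$$\|\bar u\|_2^2\le\langle\bar u,u\rangle\le\tfrac12\|\bar u\|_2^2+\tfrac12\|u_1\|_2^2+\tau\|u_2\|_1 .$$
This proves (1).

For (2), let $y=\tau H/\varepsilon$, so that the right side of (1) is $\varepsilon^2(S_k^2+2y\gamma^k)$. If $y\le1$, take $k=0$ and use $y\le y^\theta$. Otherwise take the least $k$ with $(\gamma C)^k\ge y$. The identities
$$\rho=(\gamma C)^\theta,\qquad\gamma=(\gamma C)^{\theta-1}\tag{5}$$
give $\gamma^k\le y^{\theta-1}$ and $\rho^k\le\rho y^\theta$. Hence $S_k^2\le\rho y^\theta/(\sqrt\rho-1)^2\le4G^2y^\theta$, and (2) follows. ∎

### A.2 Proofs for Section 4

**Lemma A.1.** *Assume $q_\pi\in\mathbb Q$, and let $\lambda=V/B$. With probability at least $1-\delta$, we have $\mathcal L_n(q_\pi)\le c_0VB\eta_n^2$, and every $q\in\mathbb Q$ with $\mathcal L_n(q)\le c_0VB\eta_n^2$ satisfies*
$$\langle w,\mathcal T_\gamma(q-q_\pi)\rangle\lesssim V(\eta_n\|w\|_2+B\eta_n^2)\qquad\text{for all }w\in\mathbb W .$$

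**Proof.** Apply Bernstein's inequality and a union bound. With probability at least $1-\delta$, all $q\in\mathbb Q$ and $w\in\mathbb W_0$ satisfy
$$|(\mathbb E_n-\mathbb E)[w\Delta_q]|\le c_3V(\eta_n\|w\|_2+B\eta_n^2),\qquad |(\mathbb E_n-\mathbb E)[w^2]|\le\tfrac12\|w\|_2^2+c_3B^2\eta_n^2.\tag{6}$$
Both inequalities persist when $w$ is multiplied by $t\in[-1,1]$, so they hold on $\mathbb W$. Since $\mathbb E[w\Delta_{q_\pi}]=0$,
$$\mathcal L_n(q_\pi)\le\sup_{x\ge0}\{c_3V\eta_nx-\lambda x^2/2\}+2c_3VB\eta_n^2\le c_0VB\eta_n^2 .$$
Now fix $q$ as in the statement and $w\in\mathbb W$. Let $t=\min(1,B\eta_n/\|w\|_2)$, so that $\|tw\|_2\le B\eta_n$. Using the critic $tw$ in (3) and (6) gives
$$t\,\mathbb E[w\Delta_q]\le\mathcal L_n(q)+\lambda\|tw\|_{2,n}^2+2c_3VB\eta_n^2\lesssim VB\eta_n^2 .$$
Dividing by $t$ completes the proof. ∎

For Example 2, apply (6) to the nets. Passing to the full classes changes the two inequalities by at most a constant times $VB\eta_n^2$ and $B^2\eta_n^2$, respectively. The rest of the argument is unchanged.

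**Proof of Theorem 4.1.** We prove the bounds for every $q$ with $\mathcal L_n(q)\le c_0VB\eta_n^2$. On the event of Lemma A.1, this includes $\hat q$.

Let $f=q-q_\pi$ and $\varepsilon=\|f\|_2$, and choose $u\in\mathbb W$ with $\mathcal T'_\gamma u=f$. Then $\langle u,\mathcal T_\gamma f\rangle=\varepsilon^2$, so
$$\varepsilon^2\lesssim V\eta_n\|u\|_2+VB\eta_n^2.\tag{7}$$
Thus either $\varepsilon\lesssim\sqrt{BV}\eta_n$ or $\varepsilon^4\lesssim V^2\eta_n^2\|u\|_2^2$. In the second case, apply Lemma 2.1 with $\tau=B$.

- Inequality (1) with $k=0$ gives $\varepsilon^3\lesssim V^2\eta_n^2BH$.
- If $\rho>1$, inequality (2) gives $\varepsilon^{2+\theta}\lesssim G^2V^2\eta_n^2(BH)^\theta$.
- If $\rho<1$, letting $k\to\infty$ gives $\|u\|_2\le\varepsilon/(1-\sqrt\rho)$.
- If $\rho=1$ and $\varepsilon\ge n^{-1/2}$, taking $k=\lceil H\log n\rceil$ gives $\|u\|_2=O(\varepsilon\log n)$. ∎

**Proof of Theorem 4.2.** If $\rho\le1$, enlarge $C$ until $0<\theta<\beta$. This changes neither the estimator nor the claimed rate, so we may assume $\rho>1$.

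Write $\tau=\tau_\ell$ and $\xi=\Delta_{q_\pi}$. Then $|\xi|\le V$ and $\mathbb E[\xi\mid s,a]=0$. By (4), $D_j=O(\tau_j^{-\beta})$, and by the choice of $\ell$, $n^{-1/2}=\Theta(\tau^{1+\beta/2})$.

*First step: the stabilizer dominates the noise.* Fix $w\in\mathbb W^\ell$. For $j<\ell$, let $v_j\in\mathbb W^j$ be within $\tau_j$ of $w$, and set $w_j=v_j\mathbf 1\{|v_j|>2\tau_j\}$. Set $w_\ell=w$, and note that $w_0=0$.

Where $|v_j|>2\tau_j$, we have $|w-w_j|\le\tau_j\le|w|$. Elsewhere, $|w-w_j|=|w|\le3\tau_j$. Hence $|w-w_j|\le|w|\wedge3\tau_j$, and
$$|w_j-w_{j-1}|\le9(|w|\wedge\tau_j).$$
At level $j$ there are at most $|\mathbb W^j||\mathbb W^{j-1}|$ possible increments. Apply Hoeffding's inequality to each, conditionally on the observed pairs $(s,a)$, and sum over $j$. With probability at least $1-\delta/2$,
$$|\mathbb E_n[w\xi]|\le\Lambda(w)-2\tau\|w\|_{1,n}\qquad\text{for all }w\in\mathbb W^\ell.\tag{8}$$
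Some $q^\circ\in\mathbb Q^\ell$ has $|\Delta_{q^\circ}-\xi|\le2\tau$, so its objective is nonpositive. The objective of $\tilde q$ is then nonpositive too. With $f=\tilde q-q_\pi$, this and (8) give
$$\mathbb E_n[w\mathcal Jf]\le2\Lambda(w)\qquad\text{for all }w\in\mathbb W^\ell.\tag{9}$$

*Second step: passing to the population.* We have $\log(\ell|\mathbb Q^\ell||\mathbb W^\ell|)=O(n\tau^2)$ and $\|\mathcal Jg\|_2\le(1+\sqrt\rho)\|g\|_2$. By Bernstein's inequality, with probability at least $1-\delta/2$, the following hold for all $w\in\mathbb W^\ell$, $g\in\mathbb Q^\ell-q_\pi$ and $j\le\ell$:
$$|(\mathbb E_n-\mathbb E)[w\mathcal Jg]|=O(\tau\|g\|_2+\tau^2),$$
$$\big\||w|\wedge\tau_j\big\|_{2,n}\le2\big\||w|\wedge\tau_j\big\|_2+O(\tau),\qquad\|w\|_{1,n}\le\|w\|_1+O(\tau).$$

*Combining the steps.* Let $\varepsilon=\|f\|_2$. Choose $u\in\mathbb W$ with $\mathcal T'_\gamma u=f$, and $w\in\mathbb W^\ell$ within $\tau$ of $u$. Then
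$$\mathbb E[w\mathcal Jf]\ge\varepsilon^2-(1+\sqrt\rho)\tau\varepsilon .$$
Lemma 2.1 gives $\|w\|_1\le H\varepsilon+\tau$ and $\||w|\wedge\tau_j\|_2=O(\tau_j^{\theta/2}\varepsilon^{1-\theta/2}+\tau)$. Also $\sum_j\sqrt{D_j/n}=O(\tau)$. Substituting into (9),
$$\varepsilon^2=O\Big(\tau\varepsilon+\tau^2+n^{-1/2}\varepsilon^{1-\theta/2}\sum_{j=1}^\ell\tau_j^{(\theta-\beta)/2}\Big).$$
The sum is $O(1)$ if $\beta<\theta$, is $O(\log n)$ if $\beta=\theta$, and is $O(\tau^{(\theta-\beta)/2})$ if $\beta>\theta$. Solving for $\varepsilon$ proves each case. ∎

**Proof of Theorem 4.3.** Condition on fold 1 and on the event of Lemma A.1. Then $f^*=\hat q-q_\pi$ belongs to $\mathcal F$. By the proof of Theorem 4.1, every $f\in\mathcal F$ has $\|f\|_2\le2a_n$.

*First step: $\Psi$ bounds the error.* For $w\in\mathbb W_0$ and $f\in\mathcal F$, we have $|w\mathcal Jf|\le2BV$ and $\|w\mathcal Jf\|_2\le4B\sqrt\rho\,a_n$. Apply Bernstein's inequality to these functions and extend by linearity. With probability at least $1-\delta$,
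$$|(\mathbb E_n^{(i)}-\mathbb E)[\omega\mathcal Jf]|\le z\zeta_n\qquad(i=2,3;\ z\ge0;\ \omega\in z\operatorname{conv}\mathbb W;\ f\in\mathcal F).\tag{10}$$
With $\xi=\Delta_{q_\pi}$,
$$\frac{\hat J-J}{1-\gamma}=\nu(f^*)+\mathbb E_n^{(3)}[\hat\omega\mathcal Jf^*]+\mathbb E_n^{(3)}[\hat\omega\xi].$$
The function $\hat\omega$ depends on fold 3 only through its pairs $(s,a)$. Conditionally on these pairs and on folds 1 and 2, Hoeffding's inequality bounds the last term by $V\sqrt{2L\,\mathbb E_n^{(3)}[\hat\omega^2]/n}$, with probability at least $1-\delta$. Together with (10), this gives $|\hat J-J|\le(1-\gamma)\Psi(\hat\omega,\hat z)$.

*Second step: a comparator.* Fix a deterministic $z>0$. Let $\mathcal K$ be the convex hull of $\pm(\mathbb Q-q_\pi)$, and let $g$ be the $L^2$-projection of $h$ onto $z\mathcal K$. For every $f\in\mathcal K$, the projection inequality and symmetry give
$$z|\langle h-g,f\rangle|\le\langle h-g,g\rangle\le\kappa\|g\|_2-\|g\|_2^2\le\kappa^2/4 .$$
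In particular $\|g\|_2\le\kappa$.

By Assumption 2, $g=-\mathcal T'_\gamma\omega$ for some $\omega\in z\operatorname{conv}\mathbb W$. Therefore $\nu(f)+\mathbb E[\omega\mathcal Jf]=\langle h-g,f\rangle$. Since $\mathcal F\subset2\mathcal K$, this is at most $\kappa^2/(2z)$ in absolute value on $\mathcal F$.

Lemma 2.1 with $\tau=zB$ gives $\|\omega\|_2^2\le6G^2(zBH)^\theta\kappa^{2-\theta}$. Bernstein's inequality gives $\mathbb E_n^{(3)}[\omega^2]\lesssim\|\omega\|_2^2+z^2B^2L/n$, with probability at least $1-\delta$. Using (10) and $L\le D$,
$$\Psi(\hat\omega,\hat z)\le\Psi(\omega,z)\lesssim\frac{\kappa^2}{z}+z\zeta_n+\kappa\,e_n(L)^{1+\theta/2}\Big(\frac z\kappa\Big)^{\theta/2}.$$
The choice $z=\kappa/(e_n(L)+\sqrt{\zeta_n})$ completes the proof. ∎

### A.3 Proofs for Section 5

All instances in this subsection have one action, so $C_\eta=1$. Writing $P$ for the transition matrix, Assumption 1 requires $\mu P\le C\mu$ and $w_\pi\le C$. The adjoint is given by
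$$\mu(y)\,\mathcal T'g(y)=\sum_x\mu(x)g(x)P(y\mid x).$$

**The ladder.** A ladder of height $k\ge0$ has states $0,\dots,k$. Each state $t<k$ moves to $t+1$, and state $k$ is absorbing. Its masses are proportional to
$$m_t=(1-C^{-1})C^{-t}\quad(t<k),\qquad m_k=C^{-k}.$$
These sum to one and satisfy $mP\le Cm$. Since $1-1/C\ge1/G$, they also satisfy $C^{-t}/G\le m_t\le C^{-t}$.

Let $\varphi(t)=\gamma^{-t}$. If the mean reward is $(1-\gamma)\varepsilon\gamma^{-k}$ at the top and zero elsewhere, the value function is $\varepsilon\varphi$. Let $\psi=(I-\gamma\mathcal T')^{-1}\varphi$. Solving from the bottom rung upward gives
$$0\le m_t\psi(t)\le H\sum_{j\le t}\gamma^{t-j}m_j\gamma^{-j}\le GH\gamma^t,\qquad\text{so}\qquad0\le\psi\le G^2H(\gamma C)^k.\tag{11}$$

**Calibration.** Given $N$, let $\varepsilon=\mathfrak r(N)/(4G\sqrt C)$. Let $k$ be the largest integer with $2G^2H\varepsilon(\gamma C)^k\le B$. Then $k\ge1$ once $NB^2$ exceeds a constant depending on $(\gamma,C)$. For large $N$,
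$$2\varepsilon\psi\le B,\qquad\varepsilon\gamma^{-k}\le\tfrac12,\qquad\frac{N\varepsilon^2}{H^2\rho^k}\le\tfrac18.\tag{12}$$
The first inequality follows from (11). For the second, (5) gives $\varepsilon\gamma^{-k}\le\varepsilon^\theta B^{1-\theta}$, which tends to zero. For the third, maximality of $k$ gives $\rho^{k+1}>(B/(2G^2H\varepsilon))^\theta$. Therefore
$$\frac{N\varepsilon^2}{H^2\rho^k}\le2G^2\rho\,N\varepsilon^{2+\theta}B^{-\theta}H^{\theta-2}\le\frac{2G^2\rho}{16G^2C}H^{2\theta-2}\le\frac18 .$$

**A hypercube of ladders.** Take $d$ ladders of height $k$, each with total mass $(1-1/C)/d$. Add an absorbing state with reward zero and mass $1/C$, and let $d_0$ be concentrated there. Assumption 1 holds.

For $\sigma\in\{\pm1\}^d$, let the reward at the top of ladder $j$ be a sign with mean $\sigma_j(1-\gamma)\varepsilon\gamma^{-k}$. All other rewards are zero. The value function is $q_\sigma=\varepsilon\sum_j\sigma_j\varphi_j$, where the subscript $j$ denotes the copy on ladder $j$. Let $\mathbb Q=\{q_\sigma\}$.

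**Lemma A.2.** *Suppose $\varepsilon\gamma^{-k}\le1/2$ and $n\varepsilon^2\le dH^2\rho^k/8$. Then every estimator has $\|\hat q-q_\sigma\|_2\ge\varepsilon/(3G)$ with probability at least $1/7$ for some $\sigma$.*

**Proof.** We use Assouad's argument. Signs with means $b$ and $-b$, where $|b|\le1/2$, have Kullback–Leibler divergence at most $4b^2$. Flipping one coordinate of $\sigma$ therefore gives sample laws with divergence at most $4n\varepsilon^2/(dH^2\rho^k)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Draw $\sigma$ uniformly. The sign of $\hat q$ at the bottom of each ladder is wrong with probability at least $1/4$. Hence, with probability at least $1/7$, at least $d/8$ signs are wrong. Each wrong sign contributes at least $\varepsilon^2/(G^2d)$ to the squared error. ∎

**Proof of Theorem 5.1(1) and (3).** Let $\mathbb W_0=\{\varepsilon\sum_jb_j\psi_j:b\in\{0,\pm2\}^d\}$. Then $\mathbb Q-q_\sigma\subset\mathcal T'_\gamma\mathbb W_0$ for every $\sigma$. For part 1, calibrate with $N=n/d$ and apply (12) and Lemma A.2.

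For part 3, take $\mathbb W=\mathbb W_0$. If $\beta\le\theta$, use part 1 with $d=1$. If $\beta>\theta$, take $k=0$, $d=\lceil n^{\beta/(2+\beta)}\rceil$ and $\varepsilon=n^{-1/(2+\beta)}/4$. Both classes lie in the supremum-norm ball of radius $2H\varepsilon$, which is at most $B$ for large $n$. They have at most $3^d$ elements, and $d=O(\varepsilon^{-\beta})$. Thus (4) holds with $K$ independent of $n$, and Lemma A.2 applies. ∎

**Proof of Theorem 5.1(2).** Calibrate with $N=n$. Let $\alpha=1/(5G^2)$ and $M=8n^2$. An instance is indexed by a bit $\iota\in\{0,1\}$ and a labeling $\sigma$ of $M$ *hidden* states. Exactly half of them receive the label $+$, and the rest receive $-$.

| States | Mass of each under $\mu$ | Transition |
|---|---|---|
| $s_+,\ s_-$ | $\alpha/2$ | $s_\pm$ moves to a uniform hidden state labeled $\pm$ |
| hidden, label $+$ | $\alpha/M$ | to $z_\pm$ with probability $\frac12\pm\frac{\iota\varepsilon}8$ |
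| hidden, label $-$ | $\alpha/M$ | to rung $0$ with probability $\frac12$, and to $z_\pm$ with probability $\frac14\mp\frac{\iota\varepsilon}8$ |
| rung $t$ | $G\alpha m_t$ | as in the ladder |
| $z_+,\ z_-$ | $G\alpha$ | absorbing |
| $o$ | the remainder | absorbing |

The reward at $z_\pm$ is $\pm(1-\gamma)$. At the top rung it is a sign with mean $\iota(1-\gamma)\varepsilon\gamma^{-k}$. All other rewards are zero. The initial distribution puts mass $\alpha/2$ on $s_+$ and the rest on $o$.

Averaged over the two labels, a hidden state moves to $(\text{rung }0,z_+,z_-)$ with probabilities
$$(1/4,\ 3/8,\ 3/8),\qquad\text{for both values of }\iota.\tag{13}$$

*First step: concentrability.* The states other than $o$ have total mass $(2+3G)\alpha\le1/G$, so $\mu(o)\ge1/C$. Under $\mu P$:

- each hidden state receives mass $\alpha/M$;
- rung $0$ receives $\alpha/4\le G\alpha m_0$;
- each $z_\pm$ receives $G\alpha+3\alpha/8\le CG\alpha$, because $(C-1)G\ge1$.

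The higher rungs were checked above, and the remaining states are immediate. Thus $\mu P\le C\mu$.

From $d_0$, the process visits only $o$, $s_+$, the hidden states labeled $+$, and $z_\pm$. Both $w_\pi$ and $h$ are at most $C$ at $o$ and at most one elsewhere. Assumption 1 therefore holds, and $\kappa^2\le C$.

*Second step: realizability.* The value is $\pm1$ at $z_\pm$ and $\iota\varepsilon\varphi$ on the ladder. A hidden state labeled $+$ has value $\gamma\iota\varepsilon/4$. One labeled $-$ has value $\gamma(\iota\varepsilon/2-\iota\varepsilon/4)$, which is the same. Both $s_\pm$ have value $\gamma^2\iota\varepsilon/4$.

The value function $q_\iota$ is thus independent of $\sigma$. We take $\mathbb Q=\{q_0,q_1\}$. The policy value is
$$J=\iota(1-\gamma)\alpha\gamma^2\varepsilon/8.\tag{14}$$

*Third step: adjoint completeness.* Let $f=q_1-q_0$, and solve $u=f+\gamma\mathcal T'u$ in the instance $(\iota,\sigma)$. At $s_\pm$ we get $u=\gamma^2\varepsilon/4$. At every hidden state, whatever its label, $u=(\gamma+\gamma^3)\varepsilon/4\le\varepsilon/2$.

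Because $u$ is constant on the hidden states, its remaining values depend on their transitions only through (13). Hence $u$ is the same function in every instance.

At $o$ we have $u=0$, and at $z_\pm$ we have $0\le u\le H\varepsilon$. At rung $0$, the hidden states add at most $(\alpha/4)(\varepsilon/2)/(G\alpha m_0)\le\varepsilon$ to the source term $f=\varepsilon$. By positivity of $\mathcal T'$, it follows that $0\le u\le2\varepsilon\psi$ on the ladder. The calibration gives $|u|\le B$ everywhere, so Assumption 2 holds with $\mathbb W_0=\{u\}$.

*Fourth step: indistinguishability.* Let $\mathbb P_\iota$ be the law of the sample when $\sigma$ is uniform. Generate the sample in two stages. First draw the tuples with every hidden state replaced by its label; the law of this stage does not depend on $\sigma$. Then replace each label by an independent uniform state carrying that label.

At most $n$ hidden states are drawn. Given the first stage, a repetition has probability at most $n^2/M=1/8$. After averaging over $\sigma$, the law of the drawn states is invariant under permutations of the hidden states. Conditionally on no repetition, it is therefore uniform over sequences of distinct states, regardless of the labels.

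Consequently, $\mathbb P_\iota$ is within total variation distance $1/8$ of the law obtained by erasing the labels and inserting uniformly random distinct states. By (13), the erased tuples depend on $\iota$ only through the reward at the top rung. A sign with mean $b$ has divergence at most $b^2$ from a fair sign. The two erased samples thus have divergence at most $n\varepsilon^2/(H^2\rho^k)\le1/8$. Pinsker's inequality yields
$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12 .$$

Every test of $\iota$ therefore errs with probability at least $1/4$ on some instance. By (14), with that probability the error in $J$ is at least $(1-\gamma)\alpha\gamma^2\varepsilon/16$. Since $\gamma^2>1/C$, this proves the claim. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 6.1.** Let $f=\hat q-q_\pi$. Lemma A.1 with $w=\mathcal T_\gamma f$ gives $\|\mathcal T_\gamma f\|_2=O(n^{-1/2})$. Telescoping gives
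$$\|f\|_2\le S_k\|\mathcal T_\gamma f\|_2+\|(\gamma\mathcal T)^kf\|_2\le S_k\|\mathcal T_\gamma f\|_2+V\gamma^k .$$
Take the least $k$ with $C^k\ge8n$. Both terms are then $O(\gamma^k)$. By (5), $\gamma^k=\Theta(n^{-(1-\theta)/(2-\theta)})$.

For the lower bound, use Lemma A.2 with the same $k$, with $d=1$, and with $\varepsilon=\gamma^k\min(1,B)/2$. Completeness holds for $\mathbb W_0=\{2\varepsilon\mathcal T_\gamma\varphi\}$, and this critic is bounded by $B$. ∎

**Proof of Proposition 6.2.** Extend $\mathcal T'$ to a positive contraction on $L^1(\mu)$. Then $R=\sum_{t\ge0}(\gamma\mathcal T')^t$ is positive, has norm at most $H$ on $L^1(\mu)$, and inverts $-\mathcal T'_\gamma$. Assumption 2 gives $bR1\le R(q-q_\pi)\le B$.

The Cauchy–Schwarz inequality for positive operators gives $(Rg)^2\le(R1)\,R(g^2)$. Integrating, $\|Rg\|_2^2\le(BH/b)\|g\|_2^2$. The bound for $\mathcal T_\gamma$ follows by taking adjoints, and the rate follows from (7). ∎

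**Proof of Proposition 6.3.**

*Part 1.* Take two copies of the instance in Theorem 5.1(2), with the same $\iota$ and independent labelings. Give each half the mass, and negate the rewards in the second. Keep $d_0$ on the first. Let $P_S$ and $P$ be the resulting state distribution and transition matrix.

Add a *reset* action with reward zero and next-state law $(CP_S-P_SP)/(C-1)$. The behavior policy takes the original action with probability $1/C$, and the evaluation policy always takes it. Then $P_S$ is stationary under $\pi^b$, we have $C_\eta=C$, and $w_\pi,h\le2C^2$.

The reset law is symmetric between the copies, so the reset action has value zero. Extend $u$ antisymmetrically to the second copy, and by zero to the reset action. It still solves the adjoint equation.

The reset law does not depend on $\iota$ or on the labels. A tuple now contains at most two hidden states, so the fourth step of the proof applies with $M=32n^2$.

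*Part 2.* For each sufficiently large $j$, build the instance of Theorem 5.1(2) with sample size $2^j$ and critic bound $B/j$. The calibration remains valid, since $2^j(B/j)^2\to\infty$. Form the disjoint union, giving component $j$ weight proportional to $j^{-2}$ in both $\mu$ and $d_0$. Allow $\iota=1$ in at most one component. Assumption 1 is preserved.

Let $f_j$ and $u_j$ be the functions from the third step, extended by zero, and put $f_\infty=u_\infty=0$. Let $q_0$ be the value function when every bit is zero. Assumption 2 holds for $\mathbb Q=\{q_0+f_j\}$ and $\mathbb W=\{u_i-u_j\}$. Since $0\le f_j\le u_j\le B/j$, both covering numbers are polynomial in $1/\tau$.

Given $n$, vary only the component $j=\lceil\log_2n\rceil$. The whole sample can be simulated from $2^j$ observations of that component. By Theorem 5.1(2), with probability at least $1/4$ on some instance, the error is at least a constant times $j^{-2}(j^{-\theta}2^{-j})^{1/(2+\theta)}$. This is at least $c'n^{-1/(2+\theta)}/\log^3n$. ∎
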